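# Tight Size Bounds for Sign-Preserving Compositional Belief Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande, Jin, and Pelletier showed that the result of a compositional update has at most exponential size, has linear size in a restricted case, and does not always have polynomial size unless NP ⊆ P/poly. In this paper we give bounds for each individual update formula $\mu$. They are stated in terms of its *in-degree* $D$, the largest number of interpretations that the update can send to a single interpretation. The update of any knowledge base of size $s$ has a circuit of size $D(s+|\mu|^{O(1)})$ and a formula of size $O(D^3s)$. Like the output of the original algorithm, both are *sign-preserving*: an atom outside $\mu$ occurs only with signs that it had in the knowledge base.

For sign-preserving circuits we prove, with no complexity assumption, a worst-case lower bound of $(Ds)^{1-\varepsilon}$. It holds for every satisfiable $\mu$ and every $s$ above a polynomial in $|\mu|$ that depends on $\varepsilon$. We thereby characterize the classes of update formulas with polynomial-size sign-preserving updates. The two circuit bounds also hold for Winslett's possible models approach and standard semantics. For representations that need not preserve signs, our lower bounds remain conditional.

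## 1. Introduction

An agent that updates its knowledge base has to store the result. It is therefore natural to ask how much larger than the original that result must be, and which features of the new information are responsible for the growth.

Delgrande, Jin, and Pelletier (2008), henceforth DJP, introduced an update operator $\diamond_c$ defined by recursion on the update formula, with efficient implementation as one of their aims. Their main complexity results, Theorems 18–21, concern the size of $\psi\diamond_c\mu$. In general this is $O(2^{|\psi|+|\mu|})$. It is $O(|\psi||\mu|)$ when both formulas are in disjunctive normal form (dnf), and $O(|\psi|)$ when $\psi$ is in dnf and $\mu$ has bounded size. A polynomial bound for all inputs would imply NP ⊆ P/poly. The lower bound uses only conjunctions of literals, is conditional, and gives no rate of growth. These results leave open what an update by a given formula costs.

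We answer this question for *sign-preserving* circuits. These are formulas, with sharing of subformulas allowed, in which atoms outside $\mu$ acquire no new signs. The DJP algorithm produces output of this kind, as do Boole's expansion and variable elimination by resolution. Let $D$ be the largest number of interpretations that an update by $\mu$ can send to the same interpretation. Our main result, Theorem 6, is that the worst-case size of a sign-preserving circuit for $\psi\diamond_c\mu$, over knowledge bases of size at most $s$, lies between

$$(Ds)^{1-\varepsilon}\qquad\text{and}\qquad 2Ds .$$

This holds for every $\varepsilon\in(0,1)$, every satisfiable $\mu$, and all $s\ge(|\mu|+2)^{\kappa}$, where $\kappa$ depends only on $\varepsilon$. No complexity assumption is used.

Several consequences follow. First, we obtain a syntactic description of the classes of update formulas that admit polynomial-size sign-preserving updates. Second, the lower bound applies to any operator that treats models separately and reads and changes only the atoms of $\mu$. For two of Winslett's operators it is again tight. Third, the reduction behind the lower bound does not depend on signs, and it extends DJP's conditional theorem for unrestricted representations. Separately, for knowledge bases in dnf, we obtain polynomial-size circuits when $\mu$ is a disjunction of formulas in conjunctive normal form (cnf).

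Section 2 reviews the operators and earlier work. Section 3 introduces in-degree, and Section 4 relates it to the update postulates and to forgetting. Section 5 gives the algorithm and the bounds, and Section 6 concludes. Proofs are collected in an Appendix.

## 2. Background

### 2.1 Formal Preliminaries

We assume an unlimited supply of atoms. A *formula* is a tree built from literals, $\top$ and $\bot$ by binary $\wedge$ and $\vee$. Restricting negation to atoms does not affect $\diamond_c$ (DJP, Theorem 2). A *circuit* is defined in the same way, except that it is a directed acyclic graph, so every formula is a circuit. The *size* $|\chi|$ is the number of nodes of $\chi$. A circuit is *monotone* if it has no negative literals. Logarithms are to base 2.

A *term* is a set of literals, read as a conjunction. The list of terms $dnf(\mu)$ is obtained by distribution, keeping repetitions. A literal $l$ gives $\{l\}$, $\top$ gives the empty term, and $\bot$ gives no term. Disjunction concatenates lists, and conjunction forms all pairwise unions.

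Throughout, $P=atom(\mu)$ is the set of atoms of the update formula and $n=|P|$. We write an interpretation as $(x,y)$, where $x\in\{0,1\}^P$ and $y$ assigns the other atoms. For $S\subseteq P$, the assignment $x\oplus S$ is $x$ with the atoms of $S$ flipped. The set of atoms on which $\omega$ and $\omega'$ differ is $\mathit{diff}(\omega,\omega')$. The result of *forgetting* a list of atoms $u$ in $\phi$, written $\exists u.\phi$, is the disjunction of all substitutions of constants for $u$ in $\phi$.

### 2.2 Belief Update

We consider compositional update, the possible models approach (Winslett, 1988), and the standard semantics (Winslett, 1990). In each case $\omega'$ is a model of $\psi\diamond\mu$ just if some model $\omega$ of $\psi$ meets the corresponding condition:

- for $\diamond_c$: some $t\in dnf(\mu)$ has $\omega'\models t$ and $\mathit{diff}(\omega,\omega')\subseteq atom(t)$;
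- for $\diamond_{pma}$: $\omega'\models\mu$, and no model $\omega''$ of $\mu$ has $\mathit{diff}(\omega,\omega'')\subsetneq \mathit{diff}(\omega,\omega')$;
- for $\diamond_{ss}$: $\omega'\models\mu$ and $\mathit{diff}(\omega,\omega')\subseteq P$.

The first condition is equivalent to DJP's recursive definition, by their Theorem 3. We also use two postulates of Katsuno and Mendelzon (1992).

**(U1)** $\psi\diamond\mu\vdash\mu$.

**(U3)** $\psi\diamond\mu$ is satisfiable whenever $\psi$ and $\mu$ are.

### 2.3 The Size of an Updated Knowledge Base

Cadoli, Donini, Liberatore, and Schaerf (1995) proved conditional superpolynomial lower bounds for many belief change operators, and studied compact representations when the new formula has bounded size. Lang, Liberatore, and Marquis (2003) proved a conditional lower bound for forgetting. DJP's Theorem 20 gives such a bound for every *sensible* operator, that is, every operator agreeing with $\diamond_c$ on consistent conjunctions of literals. Liberatore (2020) gives an unconditional exponential bound for forgetting when the result must be in cnf.

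Preservation of signs is the Lyndon condition from interpolation. Koopmann, Wernhard, and Wolter (2025) survey interpolation and its links to circuit complexity. Krajíček (1997) used the fact that monotone circuit lower bounds apply to interpolants of this kind. In the same way, the bounds of Razborov (1985) and Alon and Boppana (1987) already imply that sign-preserving forgetting can require superpolynomial size, and Pitassi and Robere (2017) give strongly exponential bounds for monotone formulas.

Applied to update, these results concern selected hard families of update formulas. To our knowledge, matching bounds for each update formula, and the resulting classification, have not been given before.

## 3. The Approach

### 3.1 Intuitions

To decide whether a state is possible after an update, one can list the states from which it might have come and check each against the old knowledge base. If there are $D$ such states, this takes $D$ copies of the knowledge base.

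Two things must be shown for this to be the true cost. First, the list must be produced with little overhead per entry, although $dnf(\mu)$ may contain exponentially many overlapping terms. Second, no regularity of the list may allow the checks to be merged for all knowledge bases. For the second point we show that a knowledge base can use any $D$ states, however they are arranged, as names for all assignments to $\lfloor\log D\rfloor$ hidden atoms.

### 3.2 Local Operators and In-Degree

**Definition 1** *An operator $\diamond$ is* local at $\mu$ *if there are sets $Pre(x)\subseteq\{0,1\}^P$, for $x\in\{0,1\}^P$, such that for all $\psi$, $x$ and $y$,*

$$(x,y)\models\psi\diamond\mu\quad\text{iff}\quad (z,y)\models\psi\ \text{ for some } z\in Pre(x).$$

*The* in-degree *of $\mu$ is then $D_\diamond(\mu)=\max_x|Pre(x)|$.*

The sets $Pre(x)$ are determined by the operator, as one sees by letting $\psi$ describe a single assignment to $P$. We write $D$ when the operator and formula are understood, and put

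$$\mathcal F(x)=\{S\subseteq P\mid x\oplus S\in Pre(x)\}.$$

**Lemma 1** *The operators $\diamond_c$, $\diamond_{pma}$ and $\diamond_{ss}$ are local at every $\mu$. If $x\not\models\mu$ then $\mathcal F(x)=\emptyset$. If $x\models\mu$, then:*

1. *for $\diamond_c$, $S\in\mathcal F(x)$ iff $S\subseteq atom(t)$ for some $t\in dnf(\mu)$ true at $x$;*
2. *for $\diamond_{pma}$, $S\in\mathcal F(x)$ iff $x\oplus T\not\models\mu$ for every nonempty $T\subseteq S$;*
3. *for $\diamond_{ss}$, every $S\subseteq P$ is in $\mathcal F(x)$.*

*In each case $\mathcal F(x)$ is closed under subsets.*

**Example 1** *Let $\mu$ be a conjunction of $j$ clauses, each consisting of $k\ge2$ atoms, with no atom repeated. For $\diamond_c$, a member of $\mathcal F(x)$ picks at most one true atom from each clause. For $\diamond_{pma}$, it may pick an atom only if that is the sole true atom of its clause. Hence*

$$D_{pma}(\mu)=2^j,\qquad D_c(\mu)=(k+1)^j,\qquad D_{ss}(\mu)=2^{jk}.$$

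### 3.3 Sign-Preserving Representations

**Definition 2** *A circuit $\chi$ equivalent to $\psi\diamond\mu$ is* sign-preserving *if every literal of $\chi$ whose atom is outside $P$ also occurs in $\psi$. For $\diamond$ local at $\mu$, let $Size_\diamond(\mu,s)$ be the maximum, over formulas $\psi$ with $|\psi|\le s$, of the least size of a sign-preserving circuit for $\psi\diamond\mu$.*

Such a circuit always exists, by expanding Definition 1 over all $x$ and $z$. No restriction is placed on how it uses the atoms of $\mu$. The DJP algorithm distributes $\psi$ into terms, deletes literals, and adds literals over $P$, so its output is sign-preserving.

## 4. Analysis of In-Degree

We first compare the three operators, and show that the postulates force a large in-degree when $\mu$ has few models.

**Theorem 1** *Let $\mu$ have $M\ge1$ models in $\{0,1\}^P$.*

1. $1\le D_{pma}(\mu)\le D_c(\mu)\le D_{ss}(\mu)=2^n$.
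2. *If $\diamond$ is local at $\mu$ and satisfies **U1** and **U3**, then $D_\diamond(\mu)\ge2^n/M$.*

DJP showed that forgetting can be expressed as update by a particular tautology. The next result says that update by *any* formula expresses the forgetting of $\lfloor\log D\rfloor$ atoms, once the knowledge base is suitably encoded. The proof uses random linear hashing (Carter & Wegman, 1979) and covering by random translates (Lautemann, 1983).

**Theorem 2** *Let $\diamond$ be local at $\mu$, with $D\ge1$. Let $\phi(u,y)$ be a formula with no atoms from $P$, where $u$ consists of at most $\log D$ atoms. Then there are $x^*\in\{0,1\}^P$ and a formula $\psi$ of size $O((n+1)^3|\phi|)$ such that, for every assignment to $y$,*

$$(x^*,y)\models\psi\diamond\mu\quad\text{iff}\quad y\models\exists u.\phi .$$

*Every literal of $\psi$ outside $P$ is a literal over $y$ that occurs in $\phi$.*

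Substituting constants does not enlarge a circuit. So a size lower bound for forgetting, whether for formulas or circuits and with or without the sign condition, transfers to every update formula of sufficient in-degree.

## 5. Algorithms and Complexity

### 5.1 Algorithms

For a given $x\models\mu$, we test membership in $\mathcal F(x)$ by means of a sum $\sum_{T\subseteq S}val(T)$.

- For $\diamond_c$, let $val(T)=(-1)^{|T|}cnt(T)$, where $cnt(T)$ counts the entries of $dnf(\mu)$ that are true at $x$ and mention no atom of $T$. The sum is *accepted* if it is positive.
- For $\diamond_{pma}$, let $val(T)$ be 1 if $x\oplus T\models\mu$ and 0 otherwise. The sum is accepted if it equals 1.
- For $\diamond_{ss}$, let $val(T)=0$ and accept every sum.

The following algorithm builds $\mathcal F(x)$ one level at a time. Lines 6–7 are Yates's method restricted to a family of sets, an idea taken from the trimmed Möbius inversion of Björklund, Husfeldt, Kaski, and Koivisto (2008).

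**Algorithm** $Predecessors(\mu,x)$

1. **if** $x\not\models\mu$ **return** $\emptyset$
2. $F\leftarrow\{\emptyset\}$
3. **repeat** $n$ times
4. &emsp; $C\leftarrow F\cup\{S\cup\{p\}\mid S\in F,\ p\in P\}$
5. &emsp; **for each** $S\in C$: $\ \sigma(S)\leftarrow val(S)$
6. &emsp; **for each** $p\in P$
7. &emsp;&emsp; **for each** $S\in C$ with $p\in S$: $\ \sigma(S)\leftarrow\sigma(S)+\sigma(S\setminus\{p\})$
8. &emsp; $F\leftarrow\{S\in C\mid\sigma(S)\text{ is accepted}\}$
9. **return** $\{x\oplus S\mid S\in F\}$

The updated knowledge base is obtained by turning this algorithm into a circuit with input $x$, and attaching a copy of $\psi$ to each output.

**Theorem 3** *There is a constant $\kappa_0$ with the following property. Let $\diamond$ be $\diamond_c$, $\diamond_{pma}$ or $\diamond_{ss}$, let $\mu$ be a satisfiable formula, and let $d$ be an integer with $D\le d\le2^n$. For every formula or circuit $\psi$, the update $\psi\diamond\mu$ has a sign-preserving circuit of size at most*

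$$d\,\bigl(|\psi|+(|\mu|+1)^{\kappa_0}\bigr).$$

*It can be constructed from $\psi$, $\mu$ and $d$ in time $d\,(|\psi|+|\mu|)^{O(1)}$.*

Without sharing of subformulas, a polynomial in $D$ still suffices. The next theorem concerns size only, not construction time.

**Theorem 4** *Let $\mu$ be satisfiable, let $D=D_c(\mu)$, and let $\tau$ be the number of distinct consistent terms of $dnf(\mu)$. Each of these terms has at most $\log D$ literals, and $\tau\le D^2$. For every formula $\psi$, the update $\psi\diamond_c\mu$ has a sign-preserving formula of size $O(\tau D|\psi|)$, and hence of size $O(D^3|\psi|)$.*

### 5.2 Complexity

For the lower bound we need a formula in which forgetting is nearly as expensive as full expansion. We start from a family of sets with small intersections. Jukna (1999) proved monotone lower bounds for such families. The next lemma is a version of his argument, with parameters chosen for our purpose; its proof uses two-sided approximators as in Berg and Ulfberg (1999).

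**Lemma 2** *Let $L\ge4$ and $2\le\ell\le L$ be integers. For $w\in\{0,1\}^L$, let $Y_w$ be a set of $8L^2$ atoms, with $|Y_w\cap Y_{w'}|<\ell$ whenever $w\ne w'$. Every monotone circuit for $\bigvee_w\bigwedge Y_w$ has size at least $2^L/L^\ell$.*

**Lemma 3** *Fix an integer $K\ge1$. For all integers $r,h\ge0$ with $L=r+h\ge4$, there is a formula $\phi(u,y)$ of size $O_K(2^hL^{K+7})$ such that $u$ consists of $r$ atoms, the atoms $y$ occur only positively, and every monotone circuit for $\exists u.\phi$ has size at least $2^{L(1-1/K)}/L^2$.*

Combining Lemma 3 with Theorem 2 gives the lower bound.

**Theorem 5** *For every $\varepsilon\in(0,1)$ there is a $\kappa$ such that, whenever $\diamond$ is local at $\mu$, $D\ge1$ and $s\ge(n+2)^\kappa$,*

$$Size_\diamond(\mu,s)\ge(Ds)^{1-\varepsilon}.$$

By Theorem 1, every local operator satisfying **U1** and **U3** therefore has $Size_\diamond(\mu,s)\ge(2^ns/M)^{1-\varepsilon}$ in this range. For the three operators of Section 2.2 we obtain our main result.

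**Theorem 6** *For every $\varepsilon\in(0,1)$ there is a $\kappa$ with the following property. Let $\diamond$ be $\diamond_c$, $\diamond_{pma}$ or $\diamond_{ss}$. For every satisfiable $\mu$ and every $s\ge(|\mu|+2)^\kappa$,*

$$\bigl(D_\diamond(\mu)\,s\bigr)^{1-\varepsilon}\ \le\ Size_\diamond(\mu,s)\ \le\ 2\,D_\diamond(\mu)\,s .$$

*If $\diamond$ is $\diamond_c$ and $\mu$ is in dnf, then the worst-case size of sign-preserving formulas lies between $(Ds)^{1-\varepsilon}$ and $(Ds)^{1+\varepsilon}$.*

Consider Example 1 with $j=\lceil\log k\rceil$, and let $s$ be a sufficiently large polynomial in $k$. The worst-case sign-preserving circuit size is polynomial in $k$ for $\diamond_{pma}$, is $k^{\Theta(\log k)}$ for $\diamond_c$, and is $2^{\Theta(k\log k)}$ for $\diamond_{ss}$. By this measure, compositional update lies strictly between Winslett's two operators.

**Corollary 1** *For any class $\mathcal M$ of satisfiable formulas, the following are equivalent.*

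1. *For all formulas $\psi$ and all $\mu\in\mathcal M$, the update $\psi\diamond_c\mu$ has a sign-preserving formula of size polynomial in $|\psi|+|\mu|$.*
2. *The same holds for sign-preserving circuits.*
3. *$D_c(\mu)$ is bounded by a polynomial in $|\mu|$ on $\mathcal M$.*
4. *For $\mu\in\mathcal M$, the list $dnf(\mu)$ has polynomially many distinct consistent terms, each with $O(\log(|\mu|+1))$ literals.*

We now drop the sign condition. Recall that NC¹/poly is the class of languages with polynomial-size formulas.

**Theorem 7**

1. *Let $\diamond$ be local at each of $\mu_1,\mu_2,\dots$, where $|\mu_r|$ is polynomially bounded in $r$ and $D_\diamond(\mu_r)\ge2^r$. If all updates $\psi\diamond\mu_r$ have circuits of size polynomial in $|\psi|+|\mu_r|$, then NP ⊆ P/poly. If they have formulas of such size, then NP ⊆ NC¹/poly.*
2. *If NP ⊆ P/poly, then all compositional updates have polynomial-size circuits. If NP ⊆ NC¹/poly, then they have polynomial-size formulas.*

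A sensible operator is local at a conjunction of $r$ distinct atoms, with in-degree $2^r$. So Part 1 contains DJP's Theorems 19 and 20. Given Theorem 2, the argument is the standard one for forgetting. Part 2 shows that removing the sign condition from Theorem 5 would prove NP ⊄ P/poly.

### 5.3 Knowledge Bases in Disjunctive Normal Form

The preceding lower bounds range over all knowledge bases. When $\psi$ is in dnf, a large in-degree need not be an obstacle, as DJP's Theorem 21 shows for $\mu$ in dnf. With circuits as output, one further alternation of connectives can be allowed in $\mu$, but the order of the connectives matters.

**Theorem 8**

1. *If $\psi$ is in dnf and $\mu$ is a disjunction of cnf formulas, then a sign-preserving circuit for $\psi\diamond_c\mu$ of size $|\psi|(|\mu|+1)^{O(1)}$ can be constructed in polynomial time.*
2. *Suppose $\psi\diamond_c\mu$ has polynomial-size circuits, sign-preserving or not, whenever $\psi$ is a single term and $\mu$ is a conjunction of dnf formulas with three literals per term. Then NP ⊆ P/poly.*

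In Part 2 the hardness comes from the update formula, whereas in DJP's Theorem 19 it comes from the knowledge base. Related questions for nondeterministic action languages are studied by Scheck, Niveau, and Zanuttini (2021).

## 6. Conclusion

For sign-preserving circuits, and knowledge bases above a polynomial threshold, the worst-case size of a compositional update is the product of the in-degree and the size of the knowledge base, up to an arbitrarily small loss in the exponent. This holds for each satisfiable update formula separately, needs no complexity assumption, and extends to two of Winslett's operators.

Three questions remain. For sign-preserving formulas and general $\mu$, we have only placed the exponent of $D$ between 1 and 3. Our hard knowledge bases are not in cnf, and the cost for cnf knowledge bases may be smaller. Finally, we do not determine the size of unrestricted circuits, although Theorem 2 transfers to every update formula any lower bound that is found for forgetting.

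## Appendix A. Proof of Theorems

**Proof of Lemma 1.** For $\diamond_c$ and $\diamond_{ss}$, the claims restate the conditions of Section 2.2.

For $\diamond_{pma}$, the interpretations $\omega''$ with $\mathit{diff}(\omega,\omega'')\subsetneq \mathit{diff}(\omega,\omega')$ are exactly those obtained from $\omega'$ by flipping a nonempty subset of $\mathit{diff}(\omega,\omega')$. So a model $\omega'$ of $\mu$ is selected for $\omega$ iff every such flip falsifies $\mu$. Flipping one atom outside $P$ leaves $\mu$ true. Hence the condition forces $\mathit{diff}(\omega,\omega')\subseteq P$, and it then takes the stated form.

All three descriptions are closed under subsets. □

**Proof 1.**

1. If $x\models\mu$ then $\emptyset\in\mathcal F_{pma}(x)$, so $D_{pma}\ge1$. Let $S\in\mathcal F_{pma}(x)$, take $t\in dnf(\mu)$ true at $x$, and put $T=S\setminus atom(t)$. Then $x\oplus T$ satisfies $t$ and hence $\mu$. By Lemma 1, $T=\emptyset$, so $S\in\mathcal F_c(x)$. The remaining claims are immediate from Lemma 1.

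2. For $z\in\{0,1\}^P$, let $\psi$ be the term describing $z$. By **U3**, $z\in Pre(x)$ for some $x$, and by **U1** this $x$ satisfies $\mu$. Thus $M$ sets of size at most $D$ cover $\{0,1\}^P$. □

**Proof 2.** Choose $x^*$ so that $Z=Pre(x^*)$ has $D$ elements, and regard $Z$ as a subset of $\mathbb F_2^n$. Let $r=\lfloor\log D\rfloor\le n$. By adding unused atoms we may assume that $u$ has exactly $r$ atoms. If $r=0$, take $\psi=\phi$. Assume now that $r\ge1$.

For a uniformly random linear map $G:\mathbb F_2^n\to\mathbb F_2^r$, the expected number of pairs $(z,z')\in Z^2$ with $Gz=Gz'$ is

$$D+D(D-1)2^{-r}\le 2D^22^{-r}.$$

Fix $G$ with at most this many pairs. By the Cauchy–Schwarz inequality, the number of pairs is at least $D^2/|G(Z)|$. Hence $|G(Z)|\ge2^{r-1}$.

Choose $e_0,\dots,e_r\in\mathbb F_2^r$ uniformly and independently. A given vector lies in none of the sets $G(Z)+e_j$ with probability at most $2^{-(r+1)}$. There are $2^r$ vectors, so for some choice these sets cover $\mathbb F_2^r$.

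Fix such a choice. Writing $p$ for the vector of atoms in $P$, put

$$\psi(p,y)=\bigvee_{j=0}^r\phi(Gp+e_j,\ y).$$

Here each literal over $u$ is replaced by a formula for a parity of atoms in $P$, or for its negation. Splitting the atoms into halves recursively gives such formulas of size $O((n+1)^2)$. So $|\psi|=O((n+1)^3|\phi|)$, and the claim about literals holds.

By locality, $(x^*,y)\models\psi\diamond\mu$ iff $\phi(Gz+e_j,y)$ is true for some $z\in Z$ and some $j$. The vectors $Gz+e_j$ range over all of $\mathbb F_2^r$, so this is equivalent to $y\models\exists u.\phi$. □

**Proof 3.** The proof has three steps.

**STEP 1: The test.** Let $x\models\mu$. For $\diamond_c$, exchanging the order of summation gives

$$\sum_{T\subseteq S}val(T)=\sum_{t\in dnf(\mu),\ x\models t}\ \ \sum_{T\subseteq S\setminus atom(t)}(-1)^{|T|}.$$

The inner sum is 1 if $S\subseteq atom(t)$, and 0 otherwise. For $\diamond_{pma}$, the sum counts the sets $T\subseteq S$ with $x\oplus T\models\mu$, and $\emptyset$ is one of them. By Lemma 1, for all three operators the sum is accepted iff $S\in\mathcal F(x)$.

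The number $cnt(T)$ is obtained by evaluating $\mu$ over the integers. Read $\vee$ as addition, $\wedge$ as multiplication, $\top$ as 1 and $\bot$ as 0. A literal has value 1 if it is true at $x$ and its atom is not in $T$, and value 0 otherwise. By induction, a subformula $\alpha$ has value at most $2^{|\alpha|}$. Thus $val$ is computable in polynomial time, and any sum of $val$ over distinct subsets of $P$ has $O(|\mu|)$ bits.

**STEP 2: The algorithm.** We show that after $j$ rounds, $F=\{S\in\mathcal F(x)\mid |S|\le j\}$. This holds for $j=0$; assume it for $j$.

Since $F$ is closed under subsets, so is $C$, and line 7 is well defined. All sets in $C$ have size at most $j+1$. Since $\mathcal F(x)$ is closed under subsets, $C$ contains all of its members of size at most $j+1$.

After line 7 has been run for the atoms in $Q\subseteq P$, we have

$$\sigma(S)=\sum_{S\setminus Q\subseteq T\subseteq S}val(T)\qquad(S\in C).$$

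This follows by induction on $|Q|$: when an atom $p\in S$ is added to $Q$, split the sum according to whether $p\in T$. For $Q=P$, Step 1 shows that line 8 sets $F=C\cap\mathcal F(x)$, which proves the claim for $j+1$.

Hence the algorithm returns $Pre(x)$. At all times $|F|\le d$ and $|C|\le(n+1)d$.

**STEP 3: The circuit.** Store $F$ in an array of $d$ records and $C$ in an array of $(n+1)d$ records. A record holds a subset of $P$, an integer, and a flag saying whether it is in use. It has $O(|\mu|)$ bits. Unused records are placed last in every sort.

- For line 4, generate all candidates, sort them, and mark as unused each record that repeats the one before it.
- Line 5 treats each record separately.
- For line 7, sort by $S\setminus\{p\}$, breaking ties by putting the set without $p$ first. Each set $S$ containing $p$ now directly follows $S\setminus\{p\}$, so only adjacent records interact.
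- For line 8, mark rejected records as unused, sort, and keep the first $d$.

An array of $N$ records can be sorted by an explicit network of $O(N\log^2N)$ comparators (Batcher, 1968). Here $\log N=O(n+1)$, and there are $O((n+1)^2)$ sorts and passes. Each comparator, and each operation on a record or two adjacent records, has a circuit of size polynomial in $|\mu|$.

We thus obtain a Boolean circuit of size $d(|\mu|+1)^{O(1)}$ with input $x$ and outputs $(v_j,z_j)$, for $1\le j\le d$, such that $Pre(x)=\{z_j\mid v_j=1\}$. Line 1 is implemented by conjoining each flag with $\mu$. By computing every gate together with its complement, we move all negations to the inputs at the cost of a constant factor.

The required circuit is

$$\bigvee_{j=1}^d\bigl(v_j\wedge\psi(z_j,y)\bigr),$$

where each literal over $P$ in the $j$th copy of $\psi$ is replaced by the gate for the corresponding bit of $z_j$, or for its complement. Literals outside $P$ occur only as leaves of these copies. So the circuit is sign-preserving, and the size and time bounds follow. □

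**Proof 4.** Let $\mathcal T$ be the set of distinct consistent terms of $dnf(\mu)$. For $t\in\mathcal T$, choose $x\models t$. All subsets of $atom(t)$ belong to $\mathcal F(x)$, so $2^{|atom(t)|}\le D$.

A term true at $x$ is determined by its set of atoms, and this set belongs to $\mathcal F(x)$. So at most $D$ members of $\mathcal T$ are true at any $x$. On the other hand, each member is true at a uniformly random $x$ with probability at least $1/D$. Taking expectations gives $\tau/D\le D$.

As in DJP's Theorem 17, the update is equivalent to

$$\bigvee_{t\in\mathcal T}\bigl(t\wedge\exists\, atom(t).\psi\bigr).$$

Expanding the quantifiers uses at most $D$ copies of $\psi$ per term. The result is a sign-preserving formula of size $O(\tau D|\psi|)$. □

**Proof of Lemma 2.** We begin with a fact about finite set families.

(∗) *Let $a,b\ge1$ be integers, and let $\mathcal H$ be a finite family of sets of size at most $a$. There are families $\mathcal G$ and $\mathcal E$ such that:*

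- *each member of $\mathcal G$ has size less than $b$ and meets every member of $\mathcal H$;*
- *$\mathcal E$ consists of at most $a^b$ sets, each of size exactly $b$;*
- *every set meeting all members of $\mathcal H$ contains a member of $\mathcal G\cup\mathcal E$.*

To see this, grow a tree of sets from the root $\emptyset$. A node $W$ of size $b$ is put in $\mathcal E$. A smaller node that meets every member of $\mathcal H$ is put in $\mathcal G$. At any other node, choose $H\in\mathcal H$ disjoint from $W$, and create the children $W\cup\{v\}$ for $v\in H$. There are at most $a^b$ nodes at depth $b$. If a set meets all members of $\mathcal H$ and contains a node of the third kind, then it contains a child of that node. This proves (∗).

Let $f=\bigvee_w\bigwedge Y_w$, and suppose that $f$ has a monotone circuit of size $N<2^L/L^\ell$. To each node $g$ we assign a monotone dnf $\alpha_g$ and a monotone cnf $\beta_g$ with $\alpha_g\vdash\beta_g$. The terms of $\alpha_g$ will have fewer than $\ell$ atoms, and the clauses of $\beta_g$ fewer than $L$ atoms.

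1. If $g$ is an atom or a constant, both $\alpha_g$ and $\beta_g$ express $g$ exactly.

2. If $g=g_1\wedge g_2$, let $\beta_g=\beta_{g_1}\wedge\beta_{g_2}$. Apply (∗) to its clauses, with $a=L$ and $b=\ell$. Let $\alpha_g$ have the members of $\mathcal G$ as its terms, and call the members of $\mathcal E$ *error terms*. Then $\alpha_g\vdash\beta_g$. If $\beta_g$ is true, the set of true atoms meets all of its clauses, so $\alpha_g$ or an error term is true.

3. If $g=g_1\vee g_2$, let $\alpha_g=\alpha_{g_1}\vee\alpha_{g_2}$. Apply (∗) to its terms, with $a=\ell$ and $b=L$. Let $\beta_g$ have the members of $\mathcal G$ as its clauses, and call the members of $\mathcal E$ *error clauses*. Then $\alpha_g\vdash\beta_g$. If $\alpha_g$ is false, the set of false atoms meets all of its terms, so $\beta_g$ or an error clause is false.

Induction over the circuit, using $\alpha_g\vdash\beta_g$, gives two properties of any interpretation.

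(i) If no error term is true, then $\alpha_g$ is true at every true node $g$.

(ii) If no error clause is false, then $\beta_g$ is false at every false node $g$.

There are at most $NL^\ell<2^L$ error terms. Each has $\ell$ atoms, and so is contained in at most one $Y_w$. Hence some $Y_w$ contains no error term. Apply (i) to the interpretation making exactly $Y_w$ true. It follows that, at the output node $o$, the dnf $\alpha_o$ has at least one term $W$.

Now make each atom false independently with probability $1/(4\ell)$. Then

$$
\begin{aligned}
\Pr[W\text{ is false}]&\le \ell/(4\ell)=1/4,\\
\Pr[\text{some error clause is false}]&\le N\ell^L(4\ell)^{-L}\le2^{-L}\le1/16,\\
\Pr[f\text{ is true}]&\le2^L\bigl(1-1/(4\ell)\bigr)^{8L^2}\le2^Le^{-2L}\le1/16 .
\end{aligned}
$$

So some interpretation avoids all three events. In it $\alpha_o$ is true, while $\beta_o$ is false by (ii). This contradicts $\alpha_o\vdash\beta_o$. □

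**Proof of Lemma 3.** Put

$$m=8L^2,\qquad \ell=\left\lceil\frac{L}{K\log L}\right\rceil+1,$$

and let $q=2^k$ be the least power of two with $q\ge mL^K$. Since $L\ge4$, we have $2\le\ell\le(L+3)/2\le L$. Also $q<16L^{K+2}$ and $k=O_K(L)$.

Choose linear maps $H_1,\dots,H_m:\mathbb F_2^L\to\mathbb F_2^k$ uniformly and independently. For a fixed nonzero vector $\delta$, the probability that $H_i\delta=0$ for at least $\ell$ indices $i$ is at most

$$\binom m\ell q^{-\ell}\le L^{-K\ell}\le2^{-L}.$$

There are fewer than $2^L$ nonzero vectors, so we may fix maps for which this happens for none of them.

Take atoms $y_{i,v}$ for $1\le i\le m$ and $v\in\mathbb F_2^k$, and let $Y_w=\{y_{i,H_iw}\mid 1\le i\le m\}$. Each $Y_w$ has $m$ atoms. For $w\neq w'$, the size of $Y_w\cap Y_{w'}$ is the number of $i$ with $H_i(w-w')=0$, which is less than $\ell$.

Write $w=(u,e)$ with $e\in\{0,1\}^h$, and define

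$$\phi(u,y)=\bigvee_{e\in\{0,1\}^h}\ \bigwedge_{i=1}^m\ \bigvee_{v\in\mathbb F_2^k}\bigl(y_{i,v}\wedge[H_i(u,e)=v]\bigr).$$

Each bracket is a conjunction of $k$ parity conditions on $u$, and has a formula of size $O(kL^2)$. Thus $|\phi|=O(2^hmqkL^2)=O_K(2^hL^{K+7})$. The atoms $y_{i,v}$ occur only positively.

Finally, $\exists u.\phi$ is equivalent to $\bigvee_w\bigwedge Y_w$. Since $L^\ell\le2^{L/K}L^2$, Lemma 2 gives the stated bound. □

**Proof 5.** Put

$$K=\lceil4/\varepsilon\rceil,\qquad r=\lfloor\log D\rfloor,\qquad h=\lfloor(1-\varepsilon/4)\log s\rfloor,\qquad L=r+h .$$

The hypothesis on $s$ gives $s\ge2^\kappa$, $n+1\le s^{1/\kappa}$ and $L\ge3\kappa/4-1$. We take $\kappa$ large enough, depending only on $\varepsilon$, for the estimates below. In particular $L\ge4$.

Take $\phi$ from Lemma 3, with atoms outside $P$, and take $\psi$ and $x^*$ from Theorem 2. Since $L\le n+\log s\le(n+1)\log s$,

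$$|\psi|=O_K\bigl((n+1)^32^hL^{K+7}\bigr)=O_K\bigl(s^{\,1-\varepsilon/4+(K+10)/\kappa}(\log s)^{K+7}\bigr).$$

For large $\kappa$ we have $(K+10)/\kappa\le\varepsilon/8$, and the right side is at most $s$ for all $s\ge2^\kappa$.

Let $\chi$ be a sign-preserving circuit for $\psi\diamond\mu$. Its literals outside $P$ are positive literals over $y$. Substituting $x^*$ for $P$ therefore gives a monotone circuit for $\exists u.\phi$ of the same size. By Lemma 3,

$$|\chi|\ge2^{L(1-\varepsilon/4)}/L^2\ge4\cdot2^{L(1-\varepsilon/2)},$$

where the second inequality holds for large $\kappa$. Moreover

$$2^L\ge Ds^{1-\varepsilon/4}/4\ge(Ds)^{1-\varepsilon/4}/4 .$$

Hence $|\chi|\ge(Ds)^{(1-\varepsilon/4)(1-\varepsilon/2)}\ge(Ds)^{1-\varepsilon}$. □

**Proof 6.** The lower bounds follow from Lemma 1 and Theorems 1 and 5, since $n\le|\mu|$ and every formula is a circuit. For $\kappa\ge\kappa_0$, Theorem 3 with $d=D$ gives the upper bound $2Ds$.

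If $\mu$ is in dnf then $\tau\le|\mu|\le s^{1/\kappa}$. Theorem 4 then gives formulas of size $O(Ds^{1+1/\kappa})$. As $s\ge2^\kappa$, this is at most $(Ds)^{1+\varepsilon}$ for large $\kappa$. □

**Proof of Corollary 1.** Condition 1 implies 2 because formulas are circuits. Given 2, apply Theorem 6 with $\varepsilon=1/2$ and $s=(|\mu|+2)^\kappa$. This bounds $\sqrt{D_c(\mu)}$ by a polynomial in $|\mu|$, giving 3. By Theorem 4, Condition 3 implies both 1 and 4. Finally, Lemma 1 gives $D_c(\mu)\le\sum_t2^{|atom(t)|}$, summed over the distinct consistent terms, so 4 implies 3. □

**Proof 7.**

1. By the Cook–Levin construction, the inputs of length $k$ in a language in NP are the models of $\exists u.\phi_k(u,y)$, for a formula $\phi_k$ of size polynomial in $k$. Apply Theorem 2 to $\phi_k$ and $\mu_r$, where $r=|\phi_k|$, renaming the atoms of $\phi_k$ if necessary. Both $\mu_r$ and the resulting $\psi$ have size polynomial in $k$. Substituting $x^*$ in a polynomial-size circuit or formula for $\psi\diamond\mu_r$ gives one for the language at length $k$.

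2. Consider triples $(\psi,\mu,\omega')$, where $\omega'$ assigns the atoms of $\psi$ and $\mu$. The condition $\omega'\models\psi\diamond_c\mu$ is in NP: guess $\omega$, guess a term by choosing one side of each disjunction of $\mu$, and check the condition of Section 2.2. Under the respective assumption, this language has polynomial-size circuits or formulas. Fixing the input bits that describe $\psi$ and $\mu$ gives the required representation. □

**Proof 8.**

1. By its definition, $\diamond_c$ distributes over disjunction in both arguments. Inconsistent terms of $\psi$ may be dropped. So it suffices to treat a consistent term $\psi$ and a cnf formula $\mu$, and to take the disjunction of the results.

   Write $\psi=t_1\wedge t_2$, where $t_1$ contains the literals over $P$. Let $S(x)$ be the set of atoms whose literals in $t_1$ are false at $x$. Then $x\oplus S(x)\models t_1$, and every $S$ with $x\oplus S\models t_1$ contains $S(x)$. Since $\mathcal F(x)$ is closed under subsets,

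   $$(x,y)\models\psi\diamond_c\mu\quad\text{iff}\quad y\models t_2\ \text{ and }\ S(x)\in\mathcal F(x).\tag{1}$$

   A term of $dnf(\mu)$ true at $x$ arises by choosing one true disjunct from each clause. Hence $S(x)\in\mathcal F(x)$ iff $x\models\mu$ and the atoms of $S(x)$ can be assigned to distinct clauses, each containing the literal of its assigned atom that is true at $x$.

   This is a bipartite matching problem, decidable in polynomial time. So a polynomial-size circuit deciding it, with input $x$, can be constructed in polynomial time. Move its negations to the inputs and conjoin it with $t_2$.

2. With all indices ranging over $\{1,\dots,k\}$, put

   $$\psi_k=\bigwedge_j(\neg a_j\wedge\neg b_j),\qquad \mu_k=\bigwedge_i\bigvee_{j,l}(a_j\wedge b_l\wedge e_{ijl}).$$

   For $E\subseteq\{1,\dots,k\}^3$, let $x_E$ make every $a_j$ and $b_l$ true, and make $e_{ijl}$ true iff $(i,j,l)\in E$.

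   Equivalence (1) does not depend on the form of $\mu$. It shows that $x_E\models\psi_k\diamond_c\mu_k$ iff some term of $dnf(\mu_k)$ is true at $x_E$ and mentions every $a_j$ and every $b_l$. Such a term is a choice of one triple of $E$ for each first coordinate, covering all second and third coordinates. That is, it is a perfect three-dimensional matching.

   Deciding whether such a matching exists is NP-complete (Karp, 1972). So polynomial-size circuits for $\psi_k\diamond_c\mu_k$ would give NP ⊆ P/poly. □
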